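# Row-Constrained Synthesis of $k$ Random Strands Has Overhead $\exp(-k^{2+o(1)})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the array model of DNA synthesis, a machine cycles through a $q$-ary alphabet, and each emitted symbol can be appended to at most one of the $k$ strands in a row. Strands of length $L$ therefore need at least $kL$ cycles. Moav, Gabrys, and Yaakobi asked for the expected optimal completion time of $k$ independent uniform strands, and proved a linear loss for $k=2$. Write this expectation as $(1+\varepsilon_q(k))kL+o(L)$ as $L\to\infty$. We prove that $\varepsilon_q(k)>0$ for all $q\ge2$ and $k\ge1$, and that $\varepsilon_q(k)=\exp(-k^{2+o(1)})$ for fixed $q$ as $k\to\infty$. In contrast, every policy with $w$ symbols of look-ahead has overhead $\Omega_q(1/(k(w+1)))$. We also show that the least asymptotic redundancy per symbol of a code with no idle cycles is always positive, and that it too is $\exp(-k^{2+o(1)})$ for fixed $q$. The upper bounds are existence results.

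## I. Introduction

Array-based DNA synthesizers grow many strands from one fixed sequence of nucleotides. When neighboring sites cannot be activated together, strands compete for cycles. The array model of Moav, Gabrys, and Yaakobi [1], [2] describes this by allowing one advance per row in each cycle. The first problem posed in [1] is to find the expected optimal completion time of a row of $k$ random strands. That paper treats $k=2$ and shows that even a scheduler that knows both strands must leave a positive fraction of the cycles idle.

It is natural to expect this loss to disappear in wider rows. There are $k^{kL-o(L)}$ orders in which the strands can advance, and each needs no idle cycle with probability $q^{-kL}$. For $k>q$, the expected number of idle-free schedules is thus exponentially large. We show that the loss nevertheless persists for every $k$, and we determine how fast it decays. Let $\varepsilon_q(k)$ be the limiting expected number of idle cycles per synthesized symbol in an optimal schedule of $k$ independent uniform strands.

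**Theorem 1.** *For all $q\ge2$ and $k\ge1$, we have $\varepsilon_q(k)>0$. For $k\ge k_0(q)$,*
$$\exp(-k^2\ln^{11}k)\le\varepsilon_q(k)\le\exp(-k^2/\ln^{23}k).$$

The same law governs the coding problem of [1] at its smallest possible target time, $kL$. Let $R_q(k)$ be the least asymptotic redundancy per symbol of a code whose codewords need no idle cycle.

**Theorem 2.** *For all $q\ge2$ and $k\ge1$, we have $R_q(k)>0$. For $k\ge k_0(q)$,*
$$\exp(-k^2\ln^{11}k)\le R_q(k)\le\exp(-k^2/\ln^{23}k).$$

The intuition for the exponent is as follows. A schedule must consume all $q$ symbols equally often, so it must cancel the random imbalances of the strands at every time scale. At one scale, this takes relative speed changes of about $1/k$. Changes at different scales add in squares, so the scheduler runs out of freedom after about $k^2$ dyadic scales.

Table I collects the results. We have not optimized the logarithms or $k_0(q)$, and for $k=2$ the numerical bounds of [1] are much stronger than ours.

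Section II gives definitions and earlier work. Sections III and IV prove the upper and lower bounds on the synthesis time, and Section V treats coding. Three technical claims are proved in the Appendix.

**Table I.** Results for fixed $q$, with $L\to\infty$ first.

| Setting | Quantity | Result | Proof |
|---|---|---|---|
| Offline, every $k$ | Overhead | Positive | Theorem 4 |
| Offline, $k\to\infty$ | Overhead | $\exp(-k^{2+o(1)})$ | Theorems 3, 4 |
| Look-ahead $w$ | Overhead | $\Omega_q(1/(k(w+1)))$ | Proposition 1 |
| Idle-free codes, $k\to\infty$ | Redundancy | $\exp(-k^{2+o(1)})$ | Section V |

## II. Definitions and Problem Statement

### A. Definitions and Preliminaries

Let $\Sigma_q=\{0,\dots,q-1\}$. Slot $t\ge1$ emits $(t-1)\bmod q$, and slots $(i-1)q+1,\dots,iq$ form *period* $i$.

**Definition 1.** A *schedule* for $\mathbf x_1,\dots,\mathbf x_k\in\Sigma_q^L$ assigns to each symbol $x_{j,i}$ a slot that emits it. The assigned slots are distinct and increase along each strand. Unused slots are *idle*. The *completion time* is the last slot used, and $T_*$ is its minimum over all schedules.

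Always $kL\le T_*\le qkL$. Random strands have independent uniform symbols. The positive constants $c,C$ depend only on $q$ and may change from line to line. Numbered constants are fixed.

Let $V\subset\mathbb R^q$ be the subspace of vectors with coordinate sum zero. Let $\xi_{j,i}\in V$ be the indicator vector of $x_{j,i}$ minus $(1/q,\dots,1/q)$. We use the following standard facts [11], [12].

* **(T1) Bounded differences.** Suppose changing the $i$-th of some independent variables changes $f$ by at most $d_i$. Then each tail of $f-\mathbb Ef$ beyond $s$ has probability at most $\exp(-2s^2/\sum d_i^2)$.
* **(T2) Chernoff bound.** If $S$ is a sum of independent variables in $[0,y]$ and $s\ge6\,\mathbb ES$, then $\Pr(S\ge s)\le2^{-s/y}$.
* **(T3) Local lemma.** Consider finitely many events determined by independent variables. If each has probability at most $\pi$ and shares variables with at most $d$ others, and $e\pi(d+1)\le1$, then some outcome avoids them all.
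* **(T4) Symmetrization and contraction.** For independent random vectors $g_1,\dots,g_p$ of norm at most $\rho$ in a separable Hilbert space,
$$\mathbb E\sup_{\|\psi\|\le2}\sum_i\big(\mathbb E\langle\psi,g_i\rangle_+-\langle\psi,g_i\rangle_+\big)\le4\rho\sqrt p.$$

A finite sum $X=\sum\langle\xi_{j,i},v_{j,i}\rangle$ with fixed $v_{j,i}\in V$ has mean zero and satisfies $\mathbb EX^4\le(q+3)(\mathbb EX^2)^2$. Direct calculation and Hölder's inequality give
$$\mathbb EX^2=\frac1q\sum|v_{j,i}|^2,\qquad 2\,\mathbb EX_+=\mathbb E|X|\ge c\sqrt{\mathbb EX^2}.\tag{1}$$

### B. Problem Statement

Two schedules can be concatenated after padding the first to a whole number of periods. Hence $\mathbb ET_*+q$ is subadditive in $L$, and Fekete's lemma gives
$$\varepsilon_q(k):=\lim_{L\to\infty}\frac{\mathbb ET_*}{kL}-1=\inf_L\frac{\mathbb ET_*+q}{kL}-1.\tag{2}$$

**Problem 1.** Determine whether the *overhead* $\varepsilon_q(k)$ vanishes for some $k$, and if not, how it decays.

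The largest idle-free code is the set $\mathcal C_{k,L}$ of all tuples with $T_*=kL$. Put
$$R_q(k):=1-\limsup_{L\to\infty}\frac{\log_q|\mathcal C_{k,L}|}{kL}.$$

**Problem 2.** Answer the same questions for $R_q(k)$.

These are asymptotic forms of Problems 1 and 3 of [1].

### C. Previous Work

Coding for a periodic synthesis sequence began with Lenz et al. [3], and the row constraint was introduced in [2]. The closest work is [1]. It proves $\varepsilon_q(2)>0$ for every $q$ and $0.015\le\varepsilon_2(2)\le1/6$. It also finds an asymptotically optimal policy without look-ahead for two strands.

In some related problems, foresight removes the loss entirely. Two random walks on a large complete graph can, with positive probability, be scheduled never to collide [4], [5]. Almost every binary word with even letter counts is a shuffle of two equal words [6]. Our lower bound is closer in spirit to the theorem of Dalang and Mountford [7] that arcs in level sets of the Brownian sheet are nowhere differentiable.

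Several ideas in our proofs come from elsewhere. The lower bound combines chaining with an entropy form of the increment argument behind the regularity lemma for words [8]. The upper bound uses orthogonal corrections at successive scales, as in Nash's embedding theorem [9]. It also uses Mendelson's small-ball method [10] and Maurey-type random rounding.

## III. Upper Bound on Expected Synthesis Time

In this section $k$ is large in terms of $q$, and $o(1)$ refers to $k\to\infty$.

**Theorem 3.** *Let $k\ge k_0(q)$, $N=\lceil k^2/\ln^{23}k\rceil$, and $\delta=e^{-5N}$. There is a length $L\ge1/\delta$ for which*
$$\Pr\big(T_*\le(1+\delta)kL\big)\ge1-\delta.$$

By (2), this gives $\varepsilon_q(k)\le C\delta\le e^{-N}$, the upper bound in Theorem 1.

We first give each symbol a real-valued time. We then adjust these times, from coarse scales to fine ones, until all symbols are consumed at nearly equal rates. The next lemma turns the result into a schedule.

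### A. From Balanced Rounds to Schedules

**Lemma 1.** *Take a finite substring of each strand. Assign its symbols to rounds $1,\dots,\ell$, each at least two rounds after its predecessor. Let $n_z(t)$ count the symbols equal to $z$ in rounds at most $t$, and let $n(t)=\sum_zn_z(t)$. Suppose that $|n_z(t)-n(t)/q|\le D$ for all $z,t$, and that every round has at least $2qD$ symbols. Then the substrings can be synthesized in a whole number of periods with at most $qD$ idle slots.*

*Proof.* List the occurrences of each $z$ in order of rounds, and put the $i$-th in period $i$. For all $z,z'$ and $t<\ell$,
$$n_{z'}(t+1)\ge n(t)/q+D\ge n_z(t).$$
So a symbol of round $t$ lands in an earlier period than every symbol of round $t+2$ or later. The order within strands is therefore preserved. We use at most $n(\ell)/q+D$ periods. ∎

### B. Steering and Dithering

Set
$$\lambda=\ln k,\quad B=2^{16},\quad M=\lfloor k/\lambda^{11}\rfloor,\quad r=\lceil10\lambda/\ln B\rceil,\quad N'=N+2r,$$
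$$a_m=B^m,\qquad\tau_m=\lceil\lambda^2\rceil a_m,\qquad\sigma_m=M\tau_m,\qquad L=\tau_{N'}^2.$$
Then $k^{10}\le B^r\le Bk^{10}$ and $\ln L=O(N)=o(M^2)$. We work on the ranges
$$\Omega_n=[-(n+3)\Delta,\ 8L+(n+3)\Delta],\qquad\Delta=k^2\tau_{N'},\quad-2\le n\le N'.$$

Extend the strands by independent symbols to all indices $i\in\mathbb Z$. Symbol $(j,i)$ has a *time* $t_{j,i}$, initially $8i$. Define $W_j(0)=0$ and $W_j(i)-W_j(i-1)=\xi_{j,i}$, and put
$$F_j(t)=W_j(\max\{i:t_{j,i}\le t\}),\qquad F=\sum_jF_j.$$
Thus $F(t)-F(u)$ is the imbalance of the symbols with times in $(u,t]$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R;V)$ and $\|\cdot\|_I$ for the norm on $I$.

Form $4(r+1)$ disjoint *teams*, indexed by $\mathbb Z_{r+1}\times\mathbb Z_4$. Each consists of $p=\lfloor k/(8r+8)\rfloor=\Theta(k/\lambda)$ disjoint pairs of strands. Define
$$I_{m,b}=[(b-\tfrac12)\sigma_m,(b+\tfrac12)\sigma_m),\qquad J_{m,b}=[(b-2)\sigma_m,(b+2)\sigma_m].$$
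The *cell* $I_{m,b}$ is *served* by team $(m\bmod(r+1),\,b\bmod4)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $[-2,2]$ and equals $1$ on $[-3/2,3/2]$.

**Definition 2.** *Stage $m$* consists of two steps.

1. *Steering.* For each pair $P$, choose bits $\omega_{P,m,b}\in\{0,1\}$ and put
$$u_{P,m}(t)=a_m\sum_b\omega_{P,m,b}\,e_{P,m,b}\,\chi(t/\sigma_m-b)\in\mathbb R^2.$$
The sum is over the cells served by the team of $P$. The unit vector $e_{P,m,b}$ is chosen, by a fixed rule, orthogonal to $y_{P,m}(b\sigma_m)$, where $y_{P,m}=\sum_{n>m}u_{P,n}'$. In each of the two strands of $P$, every time $t$ is increased by the corresponding coordinate of $u_{P,m}(t)$.
2. *Dithering.* For every strand $j$, choose *shifts* $U_{j,m,\nu}\in[0,\tau_m]$ and replace every time $t$ by
$$h_{j,m}(t)=t+\sum_{\nu\in\mathbb Z}U_{j,m,\nu}\,\chi\big(t/(k^3\tau_m)-\nu\big).$$

We run stages $N',N'-1,\dots,0$, followed by one *final dither* at scale $\tau_0$. A symbol moves by at most $5\tau_m$ in stage $m$, and by at most $10\tau_m$ from the start of that stage onward. In particular, only indices in $[-L,2L]$ will matter.

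**Claim 1.** *For all bits and shifts, every composition of consecutive steps has derivative $1+o(1)$, uniformly. Hence consecutive times in a strand always differ by between $7$ and $9$.*

The idea is that orthogonality makes the speed changes add in squares, and $N/M^2\to0$.

A *random dither* has independent uniform shifts. For such a map $h$ at stage $m$, define $(\mathcal K_mf)(t)=\mathbb Ef(h^{-1}(t))$. This value depends only on $f$ on $[t-4\tau_m,t]$. The next claim says that $\mathcal K_m$ behaves like a moving average.

**Claim 2.** *Write $\tau=\tau_m$ and $\mathcal K=\mathcal K_m$.*

1. *Each $h(t)$ has density at most $1/\tau$. Also $\|\mathcal K\|\le2$, and $\mathcal K$ increases local Lipschitz constants by a factor of at most $1+Ck^{-3}$.*
2. *We have $|\mathcal Kf(t)|\le2\tau^{-1/2}\|f\|_{[t-4\tau,t]}$. If $f$ is locally bounded, then $\mathcal Kf$ is locally Lipschitz and $|(\mathcal Kf)'(t)|\le\operatorname{diam}f([t-4\tau,t])/\tau$ almost everywhere.*
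3. *The adjoint satisfies $\|(\mathcal K^*\theta)'\|_{J_{m,b}}\le3\|\theta\|/\tau$.*

### C. Regular Strands

We need to know that large fluctuations are sparse, and that steering can cancel any slowly varying imbalance.

For the first property, cut each strand into *blocks* of $\tau_m$ symbols, and group these into *$m$-chunks* of $M$ blocks. For a block, let $d$ be the largest norm of a sum of consecutive $\xi_{j,i}$ inside it. Hoeffding's maximal inequality gives $\mathbb E\exp(c_0d^2/\tau_m)\le e$ for some $c_0>0$. The *excess* of a chunk is
$$\Big(\sigma_m^{-1}\sum_{\text{its blocks}}d^2-2/c_0\Big)_+.$$
A chunk is *located* at the time of its first symbol.

For the second property, fix a cell $I=I_{m,b}$ with $m\le N$, and let $J=J_{m,b}$. For a pair $P$ that serves $I$, let $g_P$ be the change in $F$ caused, at the start of stage $m$, by the single bit $\omega_{P,m,b}=1$. This function is supported in $J$, and the changes caused by different bits add.

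Let $\hat g_P$ be the projection of $g_P$ onto the ball of radius $\rho_m=C_1\sqrt{\sigma_ma_m}$, where $C_1$ is a large constant. Note that
$$\rho_m\sqrt p\le Ca_mk/\lambda^5.\tag{3}$$
Let $\Theta$ be the set of absolutely continuous $\psi:J\to V$ with
$$\|\psi\|_J\le2,\qquad\|\psi'\|_J\le3/\tau_m,\qquad\|\psi\|_I\ge1/\lambda.$$
The *reach* of the cell is
$$\Phi_{m,b}=\inf_{\psi\in\Theta}\sum_P\langle\psi,\hat g_P\rangle_+.$$

The serving team is not steered in stages $m+r,\dots,m+1$, and its directions $e_{P,m,b}$ are determined before these stages. For $m\le n\le m+r$, let $\Phi_{m,b}^{(n)}$ be the mean of $\Phi_{m,b}$ over random dithers in stages $n,\dots,m+1$. Here the strands and all earlier choices are held fixed. In particular, $\Phi_{m,b}^{(m)}=\Phi_{m,b}$.

**Claim 3.** *There is $c_1>0$ such that, with probability at least $1-e^{-M^2}$, the following hold for all $0\le m\le N$.*

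* **(R1)** *In each strand, any $k^{30}$ consecutive $m$-chunks starting at an index in $[-L,2L]$ have total excess at most $k/\lambda^2$.*
* **(R2)** *For every cell $I_{m,b}\subset\Omega_{N'}$ and all choices of bits and shifts in the stages above $m+r$, we have $\Phi_{m,b}^{(m+r)}\ge2c_1a_mk/\lambda^2$.*

We call such strands *regular*. The idea behind (R2) is that the dither of stage $m+r$ averages over very many portions of each strand. The resulting concentration is strong enough for a union bound over all earlier choices.

### D. The Multi-Scale Construction

We allow $F$ to follow a slowly varying *trend* $G$. At the start of stage $N$, set $G=F$. At each subsequent dither of scale $\tau_m$, replace $G$ by $\mathcal K_mG$. The *error* is $E=F-G$. Put
$$\gamma_m=\sqrt{k\tau_m\sigma_m},\qquad X_d=\frac{k}{\lambda^2}\max\{\lambda^2,\ kB^{-(2r-d)/2}\}\quad(r\le d\le2r).$$
Thus $X_{2r}=k^2/\lambda^2$ and $X_r=k$.

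**Lemma 2.** *For regular strands, the bits and shifts can be chosen so that the following hold at the start of each stage $n$, for all $0\le m\le N$.*

* **(I)** *If $m+r\le n\le m+2r$, the $m$-chunks located in any interval of length $\tau_n$ in $\Omega_n$ have total excess at most $X_{n-m}$.*
* **(II)** *If $m\le n\le m+r$ and $I_{m,b}\subset\Omega_n$, then*
$$\Phi_{m,b}^{(n)}\ge2c_1a_mk/\lambda^2-(m+r-n)\lambda\rho_m\sqrt p.$$
* **(III)** *If $n\le N$ and $I_{n,b}\subset\Omega_n$, then $\|E\|_{I_{n,b}}\le\lambda\gamma_n$.*

*Moreover, after stage $0$ we have $\|E\|_{I_{0,b}}\le\lambda\gamma_0$ whenever $I_{0,b}\subset\Omega_{-1}$.*

*Proof.* We use downward induction on $n$. The case $n=m+2r$ of (I) follows from (R1), and the case $n=m+r$ of (II) is (R2). The case $n=N$ of (III) holds because $E=0$.

Assume the statements at stage $n$, and drop the index $n$ from $a,\tau,\sigma,\gamma,\mathcal K$. If $n>N$, set all bits to zero and go to Step 3.

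*Step 1: Oscillation and reach.* Let $I=I_{n,b}\subset\Omega_n$ and $J=J_{n,b}$. At the start of the stage, define
$$o_j(t)=\sup_{|t'-t|\le5\tau}|F_j(t')-F_j(t)|.$$
By Claim 1, $o_j(t)$ is at most the sum of $d$ over the current block and its two neighbors. Each block is current for time at most $9\tau$. For $t\in J$, only $O(1)$ chunks per strand are involved, all located within $20\sigma$ of $b\sigma$.

At the start of stage $n+r$, these chunks lay in an interval of length $21\tau_{n+r}$. By (I) at that stage, their total excess is at most $21k$. Therefore
$$\sum_j\|o_j\|_J^2\le C\tau\sigma k=C\gamma^2.\tag{4}$$
Also, $2\lambda\gamma=2\lambda\tau\sqrt{kM}\le Cak/\lambda^{5/2}$. By (II) and (3),
$$\Phi_{n,b}\ge c_1ak/\lambda^2>2\lambda\gamma.\tag{5}$$

*Step 2: Choosing the bits.* Let $f$ be the point of least norm in the compact convex set
$$\mathcal Z=\Big\{\mathcal K\Big(E\mathbf 1_I+\sum_P\alpha_Pg_P\Big):0\le\alpha_P\le1\Big\}.$$
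We claim that $\|f\|\le\gamma$. Otherwise, put $\theta=-f/\|f\|$ and $\psi=\mathcal K^*\theta$. Every $z\in\mathcal Z$ satisfies $\langle\theta,z\rangle\le-\|f\|$. Maximizing over the $\alpha_P$ gives
$$\langle\psi,E\mathbf 1_I\rangle+\sum_P\langle\psi,g_P\rangle_+<-\gamma.$$
By (III), this forces $\|\psi\|_I\ge1/\lambda$. Claim 2 then shows that $\psi|_J\in\Theta$. The same inequality gives $\Phi_{n,b}\le\|\psi\|\,\|E\|_I\le2\lambda\gamma$, contradicting (5).

Now round the coefficients of $f$ independently to bits with the same means. The expected squared norm of the change in $f$ is at most $\sum_P\|\mathcal Kg_P\|^2$. This is at most $C\gamma^2$ by (4), since $|g_P|\le\sum_{j\in P}o_j$. So some choice of bits, with total effect $S_b$ on $F$, satisfies
$$\|\mathcal K(E\mathbf 1_I+S_b)\|\le C\gamma.$$

Do this for every cell in $\Omega_n$, set all other bits to zero, and let $S=\sum_bS_b$. The function just bounded is supported within $3\sigma$ of $b\sigma$. Hence
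$$\|\mathcal K(E+S)\|_{I_{n,b}}\le C\gamma\quad\text{for every cell meeting }\Omega_{n-1}.\tag{6}$$

*Step 3: Choosing the shifts.* Take a random dither. We define three kinds of bad events, for intervals and cells that meet $\Omega_{n-1}$.

(a) Let $r<d=n-m\le2r$, and take an interval of length $2\tau_{n-1}$ with endpoints in $\tau_{n-1}\mathbb Z$. The event is that the $m$-chunks landing there have total excess above $X_{d-1}$.

By (I), the chunks that can land there have total excess at most $11X_d$. Each lands there with probability at most $2/B$. The mean is thus at most $22X_d/B\le X_{d-1}/6$. The strands contribute independently, each at most $k/\lambda^2$ by (R1). By (T2), the event has probability at most $2^{-\lambda^2}$.

(b) Let $m<n\le m+r$. The event is $\Phi_{m,b}^{(n-1)}<\Phi_{m,b}^{(n)}-\lambda\rho_m\sqrt p$. The left side has mean $\Phi_{m,b}^{(n)}$, and the shifts of one pair affect it by at most $2\rho_m$. By (T1), the probability is at most $e^{-\lambda^2/2}$.

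(c) Let $n\le N$. The new error is
$$\mathcal K(E+S)+\sum_jZ_j,\qquad Z_j=F_j^{\rm new}-\mathbb EF_j^{\rm new}.\tag{7}$$
The $Z_j$ are independent and centered, and $|Z_j|\le2o_j$. By (4), $\mathbb E\|\sum_jZ_j\|_{I_{n,b}}\le C\gamma$. The event is that this norm exceeds $C_2\sqrt\lambda\,\gamma$. By (4) and (T1), its probability is at most $k^{-20}$ for large $C_2$.

Each event depends only on shifts whose bumps come within $20\sigma$ of its interval. Two events sharing a variable are therefore within $Ck^3\tau$ of each other. So each event shares variables with at most $Crk^3B^r\le k^{14}$ others. All probabilities are at most $k^{-20}$, and (T3) gives shifts that avoid every event.

Avoiding (a) and (b) gives (I) and (II) at the next stage. By (6), (7), and (c), the new error has norm at most $C\sqrt\lambda\,\gamma_n$ on each stage-$n$ cell meeting $\Omega_{n-1}$. For $n=0$, this proves the last assertion. For $n\ge1$, each cell of stage $n-1$ lies in at most two cells of stage $n$, and $\gamma_n=B\gamma_{n-1}$. Since $CB\sqrt\lambda\le\lambda$, (III) follows. ∎

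*Proof of Theorem 3.* The strands are regular with probability at least $1-e^{-M^2}\ge1-\delta$. Apply Lemma 2. We choose the final dither so that, for every integer $t\in\Omega_{-2}$,
$$|E(t)|\le k/\lambda,\qquad\text{and at least }k/20\text{ symbols have times in }(t,t+1].\tag{8}$$

To do so, use (7) with $S=0$. Claim 2 bounds the mean error at $t$ by $C\tau_0^{-1/2}\lambda\gamma_0=o(k/\lambda)$, and $|Z_j(t)|\le C\tau_0$.

For the count, condition in each strand on all shifts except one whose bump equals $1$ near $t$. That shift translates times with gaps between $7$ and $9$ by a uniform amount in $[0,\tau_0]$. So each strand independently has a symbol in $(t,t+1]$ with probability at least $1/10$.

By (T1), condition (8) fails at a given $t$ with probability at most $C\exp(-ck/\lambda^6)$. Each failure event shares variables with at most $k^4$ others, so (T3) gives (8).

Next we bound the trend. By (R1), every relevant block of stage $N$ has $d\le k\sqrt{\tau_N}$. By Claim 2, $G$ has Lipschitz constant at most $2k^2/\sqrt{\tau_N}$ on $\Omega_{N-1}$ after stage $N$. At the end, its Lipschitz constant on $\Omega_{-2}$ is at most $3k^2/\sqrt{\tau_N}$.

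Cut $(-\Delta,8L+\Delta]$ into at most $9L/\ell$ segments with integer endpoints and length at most $\ell=\lfloor\sqrt{\tau_N}/k^3\rfloor$. On each segment, $G$ varies by at most $1$. Treat unit intervals as rounds. By (8) and Claim 1, Lemma 1 applies to each segment with $D=2k/\lambda+1$, and gives at most $k$ idle slots.

Concatenate these schedules. They cover symbols $1,\dots,L$ and at most $\Delta$ other symbols of each strand. Replacing the other symbols by idle slots gives
$$T_*\le kL\,(1+\Delta/L+9/\ell)\le(1+\delta)kL,$$
because $\sqrt{\tau_N}\ge2^{8N}$. Clearly $L\ge1/\delta$. ∎

## IV. Lower Bounds on Expected Synthesis Time

The parameters in this section are independent of those in Section III. Give the symbol $0$ *weight* $1$, the symbol $1$ weight $-1$, and all other symbols weight $0$. Let $\eta_{j,i}$ be the weight of $x_{j,i}$. The symbols emitted in any interval of slots have total weight in $\{-1,0,1\}$.

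### A. Offline Schedules

Let $\kappa$ be the least power of two that is at least $\max\{k,\kappa_0\}$, where $\kappa_0=\kappa_0(q)$ is large. Put
$$\Lambda=\log_2\kappa,\qquad\beta=\frac1{\kappa\Lambda^4},\qquad Q=16\kappa^2\Lambda^{10}.$$

**Theorem 4.** *For every $q\ge2$, $k\ge1$, and all sufficiently large $L$,*
$$\Pr\big(T_*\le(1+2^{-Q})kL\big)\le\exp(-8^{-Q}kL).$$

It follows that $\varepsilon_q(k)\ge2^{-Q}$. Since $Q=O(k^2\ln^{10}k)$ for large $k$, this completes Theorem 1.

Let $T$ be the least multiple of $2^Q$ that is at least $(1+2^{-Q})kL$. For large $L$, we have $T-kL\le2^{1-Q}T$. An *action sequence* is a word of length $T$ over $\{1,\dots,k,\mathrm{IDLE}\}$ in which every $j$ occurs $L$ times. Let $t_{j,i}$ be the position of the $i$-th occurrence of $j$, and let $s_j(u)=\#\{i:t_{j,i}\le u\}$.

For a power of two $\tau\in[\kappa^9,2^Q/\kappa^2]$, define integers $\ell_0,\ell_1,\rho$ by
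$$2^{\ell_0}=\tau/\kappa^6,\qquad\kappa\Lambda^2\tau\le2^{\ell_1}<2\kappa\Lambda^2\tau,\qquad\rho=\tau/\kappa^9.$$
Then $\ell_1-\ell_0\le8\Lambda$. Let $s_j^\ell$ and $\tilde s_j^\ell$ be the linear interpolations of $s_j$ and of $\rho\lceil s_j/\rho\rceil$ at the multiples of $2^\ell$. Define the array $\mathbf t^\ell$ by
$$t_{j,i}^\ell=\min\{u:\tilde s_j^\ell(u)\ge i\}.$$
For fixed $\tau$ and $\ell_0\le\ell\le\ell_1$, the number of possible arrays $\mathbf t^\ell$ is at most
$$(2^\ell/\rho+1)^{kT/2^\ell}\le\exp(C\Lambda\kappa T/2^\ell).\tag{9}$$

We first show that every action sequence has a range of scales over which its speeds hardly change.

**Lemma 3.** *For every action sequence there is a $\tau$ as above such that*
$$\|\mathbf t^\ell-\mathbf t^{\ell+1}\|_1\le2\beta2^\ell T\qquad(\ell_0\le\ell<\ell_1).\tag{10}$$

*Proof.* For a dyadic interval $I$ of slots, let $v_I$ be the empirical distribution of its actions. Let $H_\ell$ be the average entropy of $v_I$, in nats, over intervals of length $2^\ell$. Then $H_{\ell+1}-H_\ell$ is the average relative entropy of $v_I$ with respect to $v_{I^+}$, where $I^+$ is the parent of $I$. Hence
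$$0=H_0\le\dots\le H_Q\le\ln(k+1)\le\Lambda.$$

Among the ranges $[8\Lambda i,8\Lambda(i+1)]$ with $1\le i\le\Lambda/\beta^2$, one has total increase at most $\beta^2$. Let $\ell_0$ be its left endpoint. By Pinsker's inequality, the average of $\|v_I-v_{I^+}\|_1$ is at most $\sqrt2\beta$ at each level $\ell_0\le\ell<\ell_1$.

On $I^+$, the function $\sum_j|s_j^\ell-s_j^{\ell+1}|$ is a tent of height at most $2^\ell\|v_I-v_{I^+}\|_1$. Its integral over $[0,T]$ is thus at most $\beta2^\ell T$. Therefore
$$\|\mathbf t^\ell-\mathbf t^{\ell+1}\|_1\le\sum_j\int_0^T\big(|\tilde s_j^\ell-\tilde s_j^{\ell+1}|+1\big)\le\beta2^\ell T+2\kappa\rho T.$$
Finally, $2\kappa\rho\le\beta2^{\ell_0}$. ∎

*Proof of Theorem 4.* Fix $\tau$ and put $D=T/\tau$. For $0\le b\le D$, let $\phi_b(u)=(1-|u/\tau-b|)_+$. These tents sum to $1$ on $[0,T]$. For an array $\mathbf t$, define
$$Y_b(\mathbf t)=\sum_{j,i}\eta_{j,i}\,\phi_b(t_{j,i}).$$
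Each tent is an average of indicators of intervals. So the sum over all $T$ slots of the emitted weight times $\phi_b$ has absolute value at most $1$. Removing the idle slots shows that every valid schedule satisfies
$$\|Y(\mathbf t)\|_1\le D+1+(T-kL)\le4D.\tag{11}$$
We show in three steps that, with high probability, every action sequence obeying (10) violates (11).

*Step 1: The coarsest array.* Fix $\mathbf t^{\ell_1}$ and let $V_b=\sum_{j,i}\phi_b(t_{j,i}^{\ell_1})^2$. The support of a tent contains at most $2\tau+\kappa(\rho+1)\le3\tau$ entries, so $V_b\le3\tau$. Also $\sum_bV_b\ge kL/2\ge T/4$. By (1),
$$\mathbb E\|Y(\mathbf t^{\ell_1})\|_1\ge c\sum_b\sqrt{V_b}\ge2c_2D\sqrt\tau.$$
One symbol changes this norm by at most $2$. By (T1), the norm is below $c_2D\sqrt\tau$ with probability at most $e^{-cD}$. By (9), there are at most $e^{CD/\Lambda}$ arrays. For large $\kappa_0$, except with probability $e^{-cD/2}$, all of them satisfy
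$$\|Y(\mathbf t^{\ell_1})\|_1\ge c_2D\sqrt\tau.\tag{12}$$

*Step 2: Intermediate arrays.* Fix a pair $(\mathbf t^\ell,\mathbf t^{\ell+1})$ satisfying (10). Then
$$\|Y(\mathbf t^\ell)-Y(\mathbf t^{\ell+1})\|_1=\max_\Psi\sum_{j,i}\eta_{j,i}\big(\Psi(t_{j,i}^\ell)-\Psi(t_{j,i}^{\ell+1})\big),$$
where $\Psi$ ranges over the $2^{D+1}$ functions $\sum_b\pm\phi_b$. Each is bounded by $1$ and is $(2/\tau)$-Lipschitz. The squared coefficients therefore sum to at most $8\beta2^\ell D$.

Apply (T1), with a union bound over $\Psi$ and the pairs counted by (9). Except with probability $e^{-D}$, all these norms are at most
$$C\sqrt{\beta2^\ell D\,(\Lambda\kappa T/2^\ell+D)}\le CD\sqrt\tau\Big(\Lambda^{-3/2}+\sqrt{\beta2^\ell/\tau}\Big).$$
There are at most $8\Lambda$ levels, and $\beta2^{\ell_1}/\tau\le2\Lambda^{-2}$. Summing gives
$$\|Y(\mathbf t^{\ell_0})-Y(\mathbf t^{\ell_1})\|_1\le C\Lambda^{-1/2}D\sqrt\tau.\tag{13}$$

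*Step 3: The actual times.* Cut the strands into blocks of $h=2^{\ell_0+1}$ symbols, the last possibly shorter. Call a block *bad* if some substring has total weight exceeding $3\sqrt{Qh}$ in absolute value. This has probability at most $2h^2e^{-9Q/2}\le4^{-Q}$.

By (T2), except with probability $2^{-4^{-Q}kL}$, at most a $2^{-Q}$ fraction of the blocks are bad. They then contain at most $2D$ symbols. Setting their weights to zero changes every $Y(\cdot)$ by at most $2D$ in $\ell_1$ norm.

For each $j$ and $u$, the counts $s_j(u)$ and $\#\{i:t_{j,i}^{\ell_0}\le u\}$ differ by at most $h$. The corresponding sums of modified weights differ by at most $6\sqrt{Qh}$. Integration by parts, with $\sum_b|\phi_b'|\le2/\tau$, gives
$$\|Y(\mathbf t)-Y(\mathbf t^{\ell_0})\|_1\le4D+12\kappa D\sqrt{Qh}\le C\frac{\Lambda^5}{\kappa}D\sqrt\tau.\tag{14}$$

For large $\kappa_0$, inequalities (12)–(14) give $\|Y(\mathbf t)\|_1\ge c_2D\sqrt\tau/2>4D$, which contradicts (11). By Lemma 3, it suffices to exclude the exceptional events for at most $Q$ values of $\tau$. Since $D\ge2^{-Q}kL$, their total probability is at most $\exp(-8^{-Q}kL)$ for large $L$. ∎

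### B. Bounded Look-Ahead

A policy has *look-ahead* $w$ if it sees only the past and the next $w+1$ unsynthesized symbols of each strand. Such a policy is far from the offline optimum when $w$ is fixed and $k$ is large.

**Proposition 1.** *The completion time $T_\Pi$ of every policy with look-ahead $w$ satisfies*
$$\liminf_{L\to\infty}\frac{\mathbb ET_\Pi}{kL}\ge1+\frac{c}{k(w+1)}.$$

*Proof.* Put $v=k(w+1)$, and extend the strands by random symbols so that every advance reveals one new symbol. In order of revelation, the symbols are independent and uniform. After $n$ advances, all but $v$ of the first $n+v$ revealed symbols have been synthesized.

Split the advances into groups of $C_3v^2$, for a large integer $C_3$. By (1), the total weight of a group has expected absolute value at least $c\sqrt{C_3}\,v-2v\ge2v$. The emitted weight during the group is at most $1$ in absolute value. So each group contains at least $2v-1\ge v$ idle slots in expectation. ∎

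Together with Theorem 1, this shows that coming within a constant factor of the offline overhead requires look-ahead at least $\exp(k^{2-o(1)})$, for fixed $q$.

## V. Coding for Idle-Free Synthesis

*Proof of Theorem 2.* Theorem 4 gives $|\mathcal C_{k,L}|\le q^{kL}\exp(-8^{-Q}kL)$ for large $L$. Hence $R_q(k)\ge8^{-Q}/\ln q$, which proves positivity and the lower bound.

For the upper bound, take $N,\delta,L$ from Theorem 3. Let $L'$ be the least multiple of $q$ that is at least $(1+\delta)L$. Then $d=L'-L\le(q+1)\delta L$.

At least $q^{kL}/2$ tuples have a schedule within $kL'$ slots. Such a schedule leaves exactly $kd$ of these slots idle. Give $d$ idle slots to each strand, and insert the emitted symbols at the corresponding positions of that strand. The result belongs to $\mathcal C_{k,L'}$. The original tuple can be recovered from the positions of the insertions, so
$$|\mathcal C_{k,L'}|\ge\frac{q^{kL}}{2\binom{kL'}{kd}}.$$
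Since $q$ divides $L'$, concatenations of these codewords are also idle-free. Therefore $R_q(k)\le C\delta\ln(1/\delta)\le e^{-N}$. ∎

## Appendix

### Proof of Claim 1

For a fixed pair and stage, the steering bumps have disjoint interiors. Thus $|u_{P,m}'|\le C/M$ and $|u_{P,m}''|\le C/(M\sigma_m)$. Summing over earlier stages, $y_{P,m}$ has Lipschitz constant at most $C/(M\sigma_m)$.

On the support of bump $b$, the vector $u_{P,m}'$ is orthogonal to $y_{P,m}(b\sigma_m)$. Hence $|\langle y_{P,m},u_{P,m}'\rangle|\le C/M^2$ pointwise, and
$$|y_{P,m-1}|^2=|y_{P,m}+u_{P,m}'|^2\le|y_{P,m}|^2+C/M^2.$$
It follows that $|y_{P,m}|\le C\sqrt N/M=o(1)$ for all $m\ge-1$.

Follow a point of strand $j\in P$ through any initial sequence of steps. Let $t_n$ be its position before stage $n$, and let $t$ be its last position. Since $|t-t_n|\le10\tau_n$,
$$\ln\big(1+u_{P,n}'(t_n)_j\big)=u_{P,n}'(t)_j+O(M^{-2}).$$
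Each dither has derivative $1+O(k^{-3})$. By the chain rule, the logarithm of the derivative of the composition is a coordinate of some $y_{P,m}(t)$, plus $O(N/M^2)$. This is $o(1)$. For strands in no team, only the dither terms occur.

Any composition of consecutive steps is one initial composition composed with the inverse of another, so the claim follows. ∎

### Proof of Claim 2

We have $0\le h(t)-t\le4\tau$ and $h'=1+O(k^{-3})$. This gives the norm and Lipschitz bounds in part 1.

On any interval of length at most $k^3\tau$, some bump of the dither equals $1$. There $h=\varphi+U$, where $U$ is uniform on $[0,\tau]$ and independent of $\varphi$. Moreover, $\varphi'=1+o(1)$ and $\varphi''=o(1/\tau)$. This gives the density bound and the local formulas
$$\mathcal Kf(t)=\mathbb E\,\frac1\tau\int_{t-\tau}^tf(\varphi^{-1}(v))\,dv,\qquad\mathcal K^*\theta(x)=\mathbb E\,\frac{\varphi'(x)}\tau\int_{\varphi(x)}^{\varphi(x)+\tau}\theta.$$
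Part 2 follows from the first formula, by Cauchy–Schwarz and by differentiation. The derivative of the second is
$$\mathbb E\Big[\frac{\varphi'^2}\tau\big(\theta(\varphi+\tau)-\theta(\varphi)\big)+\frac{\varphi''}\tau\int_\varphi^{\varphi+\tau}\theta\Big].$$
Its norm on $J_{m,b}$ is at most $(2+o(1))\|\theta\|/\tau$, which proves part 3. ∎

### Proof of Claim 3

*Property (R1).* The excess $Z$ of a chunk satisfies
$$\mathbb Ee^{c_0MZ}\le1+e^{-2M}e^M=1+e^{-M}.$$
So $k^{30}$ given chunks have total excess above $k/\lambda^2$ with probability at most $2\exp(-c_0Mk/\lambda^2)$. There are $e^{o(M^2)}$ choices of strand, stage, and starting index, while $Mk/\lambda^2\ge M^2\lambda^9$. Hence (R1) fails with probability at most $e^{-2M^2}$.

*The mean reach.* Fix a cell and all bits and shifts, and let the strands be random. Write $a,\tau,\sigma,\rho$ for the parameters of stage $m$.

Suppose the bit of $P$ moves $t_{j,i}$ to $t_{j,i}'$. At most $C\sigma$ symbols move, each by at most $a$, so $\mathbb E\|g_P\|^2\le C\sigma a$. For $\psi\in\Theta$,
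$$X:=\langle\psi,g_P\rangle=-\sum_{j\in P}\sum_i\Big\langle\xi_{j,i},\int_{t_{j,i}}^{t_{j,i}'}\psi\Big\rangle.$$
Choose $j\in P$ whose coordinate of $e_{P,m,b}$ has absolute value at least $1/\sqrt2$. Whenever $[t_{j,i},t_{j,i+1})$ meets $I$, we have $a/\sqrt2\le|t_{j,i}'-t_{j,i}|\le a$. On this interval, let $\bar\psi$ be the average of $\psi$ between $t_{j,i}$ and $t_{j,i}'$. Then
$$|\bar\psi(t)-\psi(t)|\le\int_{|v-t|\le a+9}|\psi'(v)|\,dv.$$
Consequently $\|\bar\psi-\psi\|_I\le6(a+9)/\tau\le1/(2\lambda)$, and so $\|\bar\psi\|_I\ge1/(2\lambda)$. As the gaps are at most $9$, (1) gives $\mathbb EX^2\ge ca^2/\lambda^2$.

By (1), Cauchy–Schwarz, and Markov's inequality,
$$\mathbb E\langle\psi,\hat g_P\rangle_+\ge\mathbb EX_+-\sqrt{\mathbb EX^2\,\Pr(\|g_P\|>\rho)}\ge ca/\lambda,$$
provided $C_1$ is large. Different pairs are independent. By (T4) and (3),
$$\mathbb E\Phi_{m,b}\ge cpa/\lambda-4\rho\sqrt p\ge3c_1ak/\lambda^2.\tag{15}$$

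*Concentration for one history.* A *history* is a choice of the bits and shifts in the stages above $m+r$. Fix one. Then $\Phi_{m,b}^{(m+r)}$ is a function of the symbols, and its mean obeys (15).

Changing one symbol changes $g_P$ by at most $\sqrt{2a}$ in norm, and only if that symbol lies in $J$ at the start of stage $m$. Projection onto a ball is $1$-Lipschitz, so $\Phi_{m,b}$ then changes by at most $2\sqrt{2a}$.

By Claim 1, the preimage of $J$ under the dithers of stages $m+r-1,\dots,m+1$ has length at most $5\sigma$. This preimage is independent of the dither of stage $m+r$. By Claim 2, a given symbol therefore lands in $J$ with probability at most $5\sigma/\tau_{m+r}$.

At most $Ck\tau_{m+r}$ symbols can land there. The squared differences for $\Phi_{m,b}^{(m+r)}$ thus sum to at most
$$Ck\tau_{m+r}\,a\,(\sigma/\tau_{m+r})^2\le Ck\lambda^2M^2a^2/B^r\le a^2k^{-7}.$$
By (T1), $\Phi_{m,b}^{(m+r)}$ falls more than $a$ below its mean with probability at most $e^{-2k^7}$.

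*All histories.* A symbol that reaches $J$ stays within $11\tau_n$ of $b\sigma$ throughout each stage $n>m+r$. For each strand, only $O(1)$ bumps of that stage come within $12\tau_n$ of $b\sigma$. Hence the history matters only through $O(kN)$ real parameters in $[-L,L]$. These are the shifts and the coordinates of $\omega e$ for those bumps, together with the coordinates of the directions $e_{P,m,b}$.

Choose a set of histories that is $e^{-k^2}$-dense in these parameters. It can be taken to have at most $e^{Ck^5}$ elements, and it does not depend on the symbols.

Each step is $2$-Lipschitz. Replacing a history by a nearby one from this set therefore moves each relevant time by at most $C4^{N'}e^{-k^2}\le e^{-k^2/2}$, for any values of the later shifts. This changes the reach by at most $CkLe^{-k^2/4}=o(1)$.

A union bound over these histories and the $e^{o(M^2)}$ cells shows that (R2) fails with probability at most $e^{-k^7}$. Together with the bound for (R1), this proves the claim. ∎
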